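\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Bs}{\mathscr{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{A direct proof of the metric characterization of Levitin--Polyak
well-posedness for split multivalued variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Reich characterized Levitin--Polyak well-posedness of split multivalued
variational inequalities by the diameter and the measure of noncompactness of the
approximate solution sets. We obtain both criteria, with and without parameters, from one
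passage to the limit and an elementary covering argument. The proof needs no intersection
theorem, and it uses neither closedness nor Hausdorff convergence of the approximate
solution sets. As a result, the parameter may range over any metric space.
\end{abstract}

\noindent\textbf{Keywords:} Levitin--Polyak well-posedness, Measure of noncompactness,
Split variational inequalities

\noindent\textbf{2020 MSC classification:} 49K40, 49J40, 90C31, 47H08

\section{Introduction}\label{sec:intro}

A problem is well-posed when points that nearly solve it must lie near a true solution.
Tykhonov \cite{Ty} made this precise for minimization problems, and Levitin and Polyak
\cite{LP} allowed the approximate solutions to violate the constraints slightly. The
resulting notion is called Levitin--Polyak (LP) well-posedness. Criteria in terms of the
diameter and the measure of noncompactness of the sets of approximate minimizers go back to
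Furi and Vignoli \cite{FV1,FV2}. Zolezzi \cite{Zo} gave metric criteria for problems which
depend on a parameter.

The theory was carried over to variational inequalities by Lucchetti and Patrone
\cite{LuPa}. Mixed inequalities with perturbations are treated by Fang et al.\ \cite{FHY},
multivalued ones by Ceng and Yao \cite{CY}, and variational-hemivariational ones by Sofonea
and Xiao \cite{SX}. In a split problem \cite{CE,CGR}, two problems posed in different spaces
are coupled by an operator. For the well-posedness of split problems, see
\cite{HF,SSX,DGR,DVX}.

Let $\Hs_1$ and $\Hs_2$ be real Hilbert spaces. The \emph{split multivalued variational
inequality problem} of Dey and Reich \cite{DR} is specified by nonempty closed convex sets
$C\subset\Hs_1$ and $Q\subset\Hs_2$, a bounded linear operator $A:\Hs_1\to\Hs_2$, functions
$f:\Hs_1\to\R$ and $g:\Hs_2\to\R$, and mappings $\Bs_i:\Hs_i\to2^{\Hs_i}$. A solution is a
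pair $(z,w)$ which satisfies, for some $u\in\Bs_1(z)$ and $v\in\Bs_2(w)$,
\begin{equation}\label{SMVIP}\tag{SMVIP}
\begin{cases}
z\in C,\quad w\in Q,\quad w=Az;\\
\langle u,z-x\rangle+f(z)-f(x)\le0\quad\forall x\in C;\\
\langle v,w-y\rangle+g(w)-g(y)\le0\quad\forall y\in Q.
\end{cases}
\end{equation}
The main result of \cite{DR} is a metric characterization. Under continuity and compactness
assumptions, the problem is LP well-posed exactly when its approximate solution sets are
nonempty and their diameters tend to zero. For LP well-posedness in the generalized sense,
the measure of noncompactness takes the place of the diameter. These statements are Theorems
6 and 7 of \cite{DR}. Their parametric forms are Theorems 13 and 15 there, and the last of
these assumes that the parameter space is finite-dimensional. Theorem \ref{thm:main} below
contains all four and does not need that assumption.

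The longer part of the known proof concerns the measure of noncompactness. It follows the
same plan in \cite{DR} and, for split equilibrium problems, in \cite[Theorems 6 and 7]{DGR}
and \cite[Theorems 3.8 and 3.10]{DVX}; the last is the shortest version we know. For
necessity, one shows that the solution set is compact, proves that the approximate solution
sets converge to it in the Hausdorff metric, and estimates the measure of noncompactness by
that metric. For sufficiency, one proves that these sets are closed, identifies their
intersection, applies the intersection theorem of Kuratowski \cite{Ku} (see also \cite{Ho})
to recover Hausdorff convergence, and then returns to sequences.

We replace these seven steps by two observations. If the measure of noncompactness tends to
zero, every approximating sequence is totally bounded. If it does not, an approximating
sequence can be chosen whose terms stay a fixed distance apart. Both devices are classical.
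The first underlies Kuratowski's theorem, and the second is the textbook proof that a
sequentially compact metric space is totally bounded. Our contribution is to apply them
directly to approximating sequences, which makes the intermediate results unnecessary. The
passage to the limit in Lemma \ref{lem:limit} is a shortened form of the one in \cite{DR},
and it is now needed only once.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:problem} contains the
parametric problem, the notions of well-posedness and the lemma. In Section \ref{sec:main}
we prove the characterization and give two examples. Special cases, including the
\eqref{SMVIP} itself, are listed in Section \ref{sec:special}.

\section{Preliminaries}\label{sec:prelim}

Let $U$ and $V$ be nonempty subsets of a Hilbert space. We write $\mathbb{B}(a,r)$ for the
closed ball with center $a$ and radius $r$, and we put
\[
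d(a,V):=\inf_{b\in V}\|a-b\|,\qquad D(U,V):=\sup_{a\in U}d(a,V),\qquad
H(U,V):=\max\{D(U,V),D(V,U)\}.
\]
The \emph{Kuratowski measure of noncompactness} $\mu(U)\in[0,\infty]$ is the infimum of the
numbers $r>0$ such that finitely many sets of diameter less than $r$ cover $U$. Both $\mu$
and $\diam$ are monotone under inclusion, and $\mu(U)\le\diam U$.

\begin{definition}
A mapping $B$ from a metric space to the nonempty subsets of a Hilbert space is
\emph{$H$-upper semicontinuous} if $a_n\to a$ implies $D(B(a_n),B(a))\to0$. It is
\emph{$H$-continuous} if the same holds with $H$ in place of $D$.
\end{definition}

We use two textbook facts about Hilbert spaces: weakly compact sets are bounded, and a
sequence with totally bounded range has a convergent subsequence.

\section{The parametric split multivalued variational inequality problem}\label{sec:problem}

From now on $C\subset\Hs_1$ and $Q\subset\Hs_2$ are nonempty closed sets,
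$A:\Hs_1\to\Hs_2$ is a bounded linear operator, and $(X,\rho)$ is a metric space of
parameters. We are given functions $\varphi:\Hs_1\times X\to\R$ and
$\psi:\Hs_2\times X\to\R$, and mappings $\Bs_i:\Hs_i\times X\to2^{\Hs_i}$, $i=1,2$, with
nonempty values. Our hypothesis is the following.
\begin{itemize}
\item[(A)] The functions $\varphi$ and $\psi$ are continuous. The mappings $\Bs_1$ and
$\Bs_2$ are $H$-upper semicontinuous and have weakly compact values.
\end{itemize}
In \cite{DR} it is assumed, in addition, that $C$ and $Q$ are convex, that $X$ is a Banach
space, and that $\Bs_1$ and $\Bs_2$ are $H$-continuous.

\begin{definition}
Let $q\in X$ and $\epsilon\ge0$. A pair $(z,w)\in\Hs_1\times\Hs_2$ is an
\emph{$\epsilon$-solution at $q$} if, for some $u\in\Bs_1(z,q)$ and $v\in\Bs_2(w,q)$,
\begin{equation}\label{eq:approx}
\begin{cases}
d(z,C)\le\epsilon,\quad d(w,Q)\le\epsilon,\quad\|w-Az\|\le\epsilon;\\
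\langle u,z-x\rangle+\varphi(z,q)-\varphi(x,q)\le\epsilon\quad\forall x\in C;\\
\langle v,w-y\rangle+\psi(w,q)-\psi(y,q)\le\epsilon\quad\forall y\in Q.
\end{cases}
\end{equation}
The parametric problem (PSMVIP) asks, for each $p\in X$, for a $0$-solution at $p$. These
form the \emph{solution set} $S_p$. For $\delta,\epsilon>0$, the \emph{approximate solution
set} $S_p(\delta,\epsilon)$ consists of the pairs which are $\epsilon$-solutions at some $q$
with $\rho(q,p)\le\delta$.
\end{definition}

\begin{definition}
A sequence $\{\xi_n\}\subset\Hs_1\times\Hs_2$ is a \emph{generalized approximating sequence
at $p$} if there are $p_n\to p$ and $0<\epsilon_n\to0$ such that each $\xi_n$ is an
$\epsilon_n$-solution at $p_n$.
\end{definition}

\begin{definition}
The PSMVIP is \emph{LP well-posed at $p$} if $S_p$ has exactly one point and all generalized
approximating sequences at $p$ converge to it. It is \emph{LP well-posed in the generalized
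sense at $p$} if $S_p\ne\emptyset$ and each such sequence has a subsequence with limit in
$S_p$.
\end{definition}

The notions of \cite{DR} are obtained by requiring these properties at every $p\in X$. We
therefore fix $p$, take all generalized approximating sequences at this $p$, and write
\[
T(t):=S_p(t,t),\qquad t>0.
\]

\begin{remark}\label{rem:T}
As in \cite{DGR}, a single tolerance is enough.
\begin{enumerate}
\item[(i)] We have $S_p\subset T(s)\subset T(t)$ for $0<s\le t$.
\item[(ii)] We have $T(\min\{\delta,\epsilon\})\subset S_p(\delta,\epsilon)\subset
T(\max\{\delta,\epsilon\})$.
\item[(iii)] A sequence $\{\xi_n\}$ is a generalized approximating sequence if and only if
$\xi_n\in T(t_n)$ for some $0<t_n\to0$. Indeed, take $t_n=\max\{\epsilon_n,\rho(p_n,p)\}$ in
one direction and $\epsilon_n=t_n$ in the other. This property passes to subsequences.
\end{enumerate}
\end{remark}

\begin{lemma}\label{lem:limit}
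Assume \textup{(A)}. If a generalized approximating sequence converges, then its limit
belongs to $S_p$.
\end{lemma}

\begin{proof}
Let $(z_n,w_n)\to(z,w)$, where $(z_n,w_n)$ satisfies \eqref{eq:approx} with parameter
$p_n\to p$, tolerance $\epsilon_n\to0$, and vectors $u_n\in\Bs_1(z_n,p_n)$ and
$v_n\in\Bs_2(w_n,p_n)$. The first line of \eqref{eq:approx} gives $z\in C$, $w\in Q$ and
$w=Az$.

Put $K:=\Bs_1(z,p)$. By (A) we have $d(u_n,K)\to0$, so there are $k_n\in K$ with
$\|k_n-u_n\|\to0$. Since $K$ is weakly compact, $\{k_n\}$ is bounded and has a weak cluster
point $u\in K$. For each fixed $x\in C$,
\begin{align*}
\langle k_n,z-x\rangle
&=\langle u_n,z_n-x\rangle+\langle k_n-u_n,z_n-x\rangle+\langle k_n,z-z_n\rangle\\
&\le\varphi(x,p_n)-\varphi(z_n,p_n)+\epsilon_n+o(1).
\end{align*}
The left-hand side has $\langle u,z-x\rangle$ as a cluster point, and the last line tends to
$\varphi(x,p)-\varphi(z,p)$. As $u$ does not depend on $x$, we obtain
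\[
\langle u,z-x\rangle+\varphi(z,p)-\varphi(x,p)\le0\quad\forall x\in C.
\]
The same argument, applied to $\Bs_2$, $\psi$, $Q$, $w_n$ and $v_n$, gives the required
$v\in\Bs_2(w,p)$.
\end{proof}

\section{Metric characterization of LP well-posedness}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \textup{(A)} and let $p\in X$.
\begin{enumerate}
\item[\textup{(a)}] The PSMVIP is LP well-posed in the generalized sense at $p$ if and only
if
\[
S_p(\delta,\epsilon)\ne\emptyset\ \ \forall\delta,\epsilon>0\quad\text{and}\quad
\mu(S_p(\delta,\epsilon))\to0\ \text{ as }(\delta,\epsilon)\to(0,0).
\]
\item[\textup{(b)}] The PSMVIP is LP well-posed at $p$ if and only if
\[
S_p(\delta,\epsilon)\ne\emptyset\ \ \forall\delta,\epsilon>0\quad\text{and}\quad
\diam S_p(\delta,\epsilon)\to0\ \text{ as }(\delta,\epsilon)\to(0,0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{rem:T}, we may work with $T(t)$, $t\to0$, in place of
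$S_p(\delta,\epsilon)$. Each side of each equivalence implies that all the sets $T(t)$ are
nonempty, so we assume this. In particular, generalized approximating sequences exist.

(a) Suppose that $\mu(T(t))\to0$, and let $\{\xi_n\}$ be a generalized approximating
sequence. Given $r>0$, some $T(t)$ is covered by finitely many sets of diameter less than
$r$, and this $T(t)$ contains all but finitely many of the $\xi_n$. Hence the range of
$\{\xi_n\}$ is totally bounded, and a subsequence converges. By Lemma \ref{lem:limit} its
limit lies in $S_p$, which is therefore nonempty.

Suppose instead that $\mu(T(t))\not\to0$. By monotonicity, there is $r>0$ with
$\mu(T(t))>2r$ for all $t>0$. Then no $T(t)$ is covered by finitely many balls of radius
$r$, so we can choose successively
\[
\xi_n\in T(1/n)\setminus\bigcup_{j<n}\mathbb{B}(\xi_j,r),\qquad n\ge1.
\]
This generalized approximating sequence has no convergent subsequence.

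(b) Suppose that $\diam T(t)\to0$. Since $\mu\le\diam$, part (a) provides a point
$\xi^*\in S_p$. Every $\xi\in T(t)$ satisfies $\|\xi-\xi^*\|\le\diam T(t)$. Hence
$S_p=\{\xi^*\}$, and every generalized approximating sequence converges to $\xi^*$.

Otherwise, there is $r>0$ with $\diam T(t)>2r$ for all $t>0$. Then no $T(t)$ lies in a
single ball of radius $r$, so we can choose $\xi_1\in T(1)$ and
\[
\xi_n\in T(1/n)\setminus\mathbb{B}(\xi_{n-1},r),\qquad n\ge2.
\]
This generalized approximating sequence does not converge.
\end{proof}

The proof of the main result is now complete. The finite-dimensional criteria
\cite[Theorems 16 and 17]{DR} follow from it without a further passage to the limit in the
inequalities.

\begin{corollary}\label{cor:finite}
Assume \textup{(A)}. Let $\Hs_1$ and $\Hs_2$ be finite-dimensional, and let $S_p(t_0,t_0)$
be bounded for some $t_0>0$. Then the PSMVIP is LP well-posed in the generalized sense at
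$p$ if and only if $S_p\ne\emptyset$. It is LP well-posed at $p$ if and only if $S_p$ is a
singleton.
\end{corollary}

\begin{proof}
Both conditions are necessary by definition. If $S_p\ne\emptyset$, then all the sets $T(t)$
are nonempty. For $t\le t_0$ they are bounded in a finite-dimensional space, so
$\mu(T(t))=0$ and Theorem \ref{thm:main}(a) applies. If, moreover, $S_p=\{\xi^*\}$, then
each subsequence of a generalized approximating sequence has a further subsequence with
limit $\xi^*$. Thus the whole sequence converges to $\xi^*$.
\end{proof}

In \cite{DR}, the finite dimension of $X$ serves to show that $S_p(\delta,\epsilon)$ is
closed. The first example shows that this step, which our proof omits, can fail in the
setting of Theorem \ref{thm:main}.

\begin{example}
Let $X=c_0$ with the supremum norm, and put $h(q):=\sum_{k\ge1}2^{-k}q_k$. This continuous
linear functional maps the closed unit ball onto the open interval $(-1,1)$. Take
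$\Hs_1=\Hs_2=C=Q=\R$, $A=0$, $\Bs_1=\Bs_2\equiv\{0\}$, $\psi=0$ and
$\varphi(z,q)=|z-h(q)|$. Then (A) holds, and $(z,w)$ is an $\epsilon$-solution at $q$
exactly when $|z-h(q)|\le\epsilon$ and $|w|\le\epsilon$. Consequently,
\[
S_p(\delta,\epsilon)=\bigl(h(p)-\delta-\epsilon,\;h(p)+\delta+\epsilon\bigr)
\times[-\epsilon,\epsilon].
\]
None of these sets is closed. By Theorem \ref{thm:main}, the problem is nevertheless LP
well-posed at every $p$.
\end{example}

The second example shows that the weak compactness used in Lemma \ref{lem:limit} cannot be
relaxed to closedness and boundedness.

\begin{example}
Let $X$ be a single point, which we suppress in the data. Let $\Hs_1$ have the orthonormal
basis $e_0,e_1,\dots$, and write $z^k:=\langle z,e_k\rangle$ for the coordinates of $z$.
Take $\Hs_2=Q=\R$, $A=0$, $\psi=0$, $\Bs_2\equiv\{0\}$, and
\[
C=\R e_0,\qquad\varphi(z)=\tfrac12|z^0|^2,\qquad
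\Bs_1(z)=(|z^0|-z^0)e_0+\{e_k+e_0/k:k\ge1\}.
\]
The values of $\Bs_1$ are translates of one closed bounded set by a vector which depends
continuously on $z$, so $\Bs_1$ is $H$-continuous. If $u$ is the $k$th element of
$\Bs_1(z)$, then maximizing a quadratic in one variable gives
\[
\sup_{x\in C}\bigl(\langle u,z-x\rangle+\varphi(z)-\varphi(x)\bigr)
=z^k+\tfrac12\bigl(|z^0|+1/k\bigr)^2.
\]
For $z\in C$ this is positive, so there is no solution. Taking $k$ large shows that
$(0,0)\in T(t)$ for every $t>0$. If $(z,w)\in T(t)$, then $|w|\le t$ and
$|z^k|\le d(z,C)\le t$ for all $k\ge1$, and the formula gives $|z^0|\le2\sqrt t$. Thus
$\diam T(t)\to0$, and both parts of Theorem \ref{thm:main} fail for these data.
\end{example}

\section{Special cases}\label{sec:special}

\begin{enumerate}
\item \textbf{Banach spaces of parameters.} If $X$ is a Banach space, then parts (b) and (a)
of Theorem \ref{thm:main}, applied at every $p\in X$, give Theorems 13 and 15 of \cite{DR},
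respectively. No restriction on $\dim X$ is needed.

\item \textbf{The problem without parameters.} If $X$ is a single point, then the PSMVIP is
the \eqref{SMVIP}, with $\varphi=f$ and $\psi=g$, and $T(\epsilon)$ is the set denoted by
$S(\epsilon)$ in \cite{DR}. Theorem \ref{thm:main} gives Theorems 6 and 7 of \cite{DR}, and
Corollary \ref{cor:finite} gives Theorems 8 and 9.

\item \textbf{Single-valued split problems.} Hypothesis (A) holds when $\varphi$ and $\psi$
are continuous and $\Bs_1$ and $\Bs_2$ are single-valued and continuous. Theorem
\ref{thm:main} therefore applies to split mixed variational inequalities with continuous
data. Among these are split variational inequalities \cite{CGR} ($\varphi=\psi=0$), split
minimization problems ($\Bs_i\equiv\{0\}$), and split feasibility problems \cite{CE} (both
choices together).
\end{enumerate}

\end{document}
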